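# Ordinal mistake bounds for computable universal online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In universal online learning, Learner must make finitely many mistakes, with no uniform bound on their number. The quality of a strategy is then measured by an ordinal, and the best possible value is the ordinal Littlestone dimension of Bousquet et al. (STOC'21). Kalociński and Steifer recently investigated when some successful strategy is computable. We ask how good the best computable strategy is, provided that there is one. We bound its ordinal in terms of the Cantor–Bendixson rank and show that every class attains this bound exactly under a suitable encoding of the domain. It follows that, at Littlestone dimension $\alpha$, the worst case is precisely $\omega\cdot\alpha$ for total programs and precisely $\omega_1^{CK}\cdot\alpha$ for programs that may diverge on non-realizable inputs. Here $\omega_1^{CK}$ is the Church–Kleene ordinal. For recursively enumerably representable classes of infinite dimension $\omega+\delta$, we show that the possible values are exactly the ordinals from $\omega+\delta$ to $\omega+\omega\cdot\delta$.

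## 1 Introduction

Once we know that a class of hypotheses can be learned, the next question is how well. In online binary classification, Littlestone (1988) answered both questions with one number, the optimal mistake bound now called the Littlestone dimension. Bousquet et al. (2021) did the same for *universal online learning*, where Learner only has to make finitely many mistakes in each play. There the optimal mistake bound is an ordinal. A bound of $\omega$ means that after the first mistake one can name a finite bound on the remaining ones. A bound of $\omega\cdot2$ means that this finite bound may have to be revised once, and so on.

Kalociński and Steifer (2025) added the requirement that Learner's strategy be computable. They showed that it can destroy learnability, even for *recursively enumerably representable* ($RER$) classes, whose members can be listed by a program. They also showed that a class may have a computable learner but no total one, and they characterized the classes with total computable learners. These results concern the existence of a learner. They leave a quantitative question: *when a computable learner exists, how far is the best one from the ordinal Littlestone dimension?*

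What is known concerns finite bounds. Hasrati and Ben-David (2023) found an $RER$ class of finite dimension with no computable optimal learner. They also found a class of dimension $1$ on which no computable learner has a uniform mistake bound. Delle Rose et al. (2025) obtained the latter phenomenon for an effectively closed class of dimension $2$. In contrast, every $RER$ class of finite dimension has a computable learner with a uniform bound (Assos et al., 2023; Kozachinskiy and Steifer, 2024). To our knowledge, the infinite mistake bounds of computable learners in this model have not been studied.

In this work, we determine their exact worst-case values. The relevant invariant turns out to be the Cantor–Bendixson rank of the closure of the class.

The tools have precedents in inductive inference. Freivalds and Smith (1993) introduced ordinal bounds on mind changes, and Apsītis (1994) and Luo and Schulte (2006) related such bounds to derived sets. Our upper bounds use the same descent through derived sets. Our lower bounds start from the *evil sequences* of Kalociński and Steifer, which contradict a given program in every round. The main difficulty is to run this diagonalization along the branches of infinite trees, inside a prescribed class, while keeping the class computably learnable.

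## 2 Main results

We first summarize the results. Definitions and examples are in Section 2.1, and formal statements are in Sections 2.2 and 2.3.

Theorem 1 bounds the mistakes of the best computable learner, and of the best total one, in terms of the topology of the class. Theorem 2 shows that both bounds are exact for every class, up to the choice of encoding. Theorem 4 describes all the possible values for $RER$ classes of infinite dimension. For classes of Littlestone dimension $\alpha$ that have a learner of the given kind, the worst cases are as follows.

| Classes | Learners | Worst optimal mistake bound |
|---|---|---|
| arbitrary | computable | $\omega_1^{CK}\cdot\alpha$ |
| arbitrary, or $RER$ | total computable | $\omega\cdot\alpha$ |
| $RER$, with $\alpha=\omega+\delta$ | computable | $\omega+\omega\cdot\delta$ |

An ordinal is *computable* if it is the type of a computable well-ordering, and $\omega_1^{CK}$ is the least ordinal that is not. The product $\theta\cdot\alpha$ consists of $\alpha$ consecutive copies of $\theta$.

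### 2.1 Setting

A hypothesis is a function $\mathbb N\to\{0,1\}$, which we also view as a set. A class $\mathcal H$ is a nonempty set of hypotheses. In each round, Adversary names a point, Learner predicts its label, and Adversary reveals the label.

A *sample* $S$ is a finite sequence of labeled points. We write $[S]$ for the set of hypotheses consistent with $S$, and put $\mathcal H_S=\mathcal H\cap[S]$. The sample is *$\mathcal H$-realizable* if $\mathcal H_S\neq\emptyset$. An infinite sequence is realizable if all its initial segments are. The closure $\overline{\mathcal H}$ of $\mathcal H$ in the Cantor space has the same realizable samples as $\mathcal H$.

A *learner* is a partial function $L$ that maps a sample $S$ and a point $x$ to a label. It *learns* $\mathcal H$ if $L(S,x)$ is defined for all realizable $S$ and all $x$, and $L$ makes finitely many mistakes on every realizable sequence. It is *total* if it is defined on all inputs. We call $\mathcal H$ *(computably) learnable* if some (computable) learner learns it.

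**Definition 1 (ordinal mistake bound).** A *counter* for $L$ on $\mathcal H$ is a map $c$ from realizable samples to ordinals such that, whenever $S'=S^\frown(x,y)$ is realizable,
$$c(S')\le c(S),\qquad\text{and}\qquad c(S')<c(S)\ \text{ if } L(S,x)\ne y .$$
The *mistake bound* of $L$ on $\mathcal H$ is the least value that a counter can take on the empty sample.

A learner defined on all realizable samples learns $\mathcal H$ if and only if it has a counter. Finite mistake bounds have their usual meaning.

**Definition 2.** The ordinals $\mathrm{Ldim}(\mathcal H)$, $\mathrm{cLdim}(\mathcal H)$ and $\mathrm{tLdim}(\mathcal H)$ are the least mistake bounds on $\mathcal H$ of an arbitrary learner, a computable learner and a total computable learner, respectively. Each is defined only if a learner of that kind learns $\mathcal H$.

The first of these is the ordinal Littlestone dimension of Bousquet et al. (2021, Section 3.4 of the full version). Clearly, $\mathrm{Ldim}\le\mathrm{cLdim}\le\mathrm{tLdim}$.

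For a closed class $\mathcal C$, let $\mathcal C^{(0)}=\mathcal C$, let $\mathcal C^{(\xi+1)}$ be the set of accumulation points of $\mathcal C^{(\xi)}$, and take intersections at limit ordinals. If $\mathcal C$ is countable, then by compactness there is a last nonempty set in this sequence, and it is finite (see Kechris, 1995, Section 6). The closure of a learnable class is always countable.

**Definition 3 (core).** For a learnable class $\mathcal H$, the *Cantor–Bendixson rank* $\beta(\mathcal H)$ is the largest $\beta$ with $\overline{\mathcal H}^{(\beta)}\ne\emptyset$. We call this finite class the *core* of $\mathcal H$ and denote its Littlestone dimension by $\kappa(\mathcal H)$.

**Example 1.** The class of singletons has dimension $1$. Its core consists of the empty set, so $\beta=1$ and $\kappa=0$. More generally, the class of sets with at most $d$ elements has dimension $d$, with $\beta=d$ and $\kappa=0$.

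**Example 2.** Thresholds on $\mathbb N$ have dimension $\omega$, yet they also have $\beta=1$ and $\kappa=0$. Thresholds on $\mathbb Z$ have dimension $\omega+1$. Their core consists of the two constant functions, so $\beta=1$ and $\kappa=1$.

### 2.2 Arbitrary classes

The following upper bounds are proved in Section 4.2.

**Theorem 1.** *Let $\mathcal H$ be a computably learnable class, with $\beta=\beta(\mathcal H)$ and $\kappa=\kappa(\mathcal H)$.*

1. *$\mathrm{cLdim}(\mathcal H)\le\omega_1^{CK}\cdot\beta+\kappa$.*
2. *If a total computable learner learns $\mathcal H$, then $\mathrm{tLdim}(\mathcal H)\le\omega\cdot\beta+\kappa$.*

For thresholds, the second bound equals the Littlestone dimension. For singletons, it looks wasteful. However, a program sees only the codes of instances, and it may be unable to tell when two codes name the same instance.

**Definition 4 (encoding).** An *encoding* is a surjection $\pi\colon\mathbb N\to\mathbb N$, not necessarily computable. The encoded class is $\mathcal H^\pi=\{h\circ\pi:h\in\mathcal H\}$.

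Encoding does not change the abstract learning problem. Learners can be translated in both directions, using $\pi$ and a right inverse of $\pi$, so $\mathrm{Ldim}$ is preserved. The map $h\mapsto h\circ\pi$ is a homeomorphism from $\overline{\mathcal H}$ onto $\overline{\mathcal H^\pi}$, so $\beta$ and $\kappa$ are preserved as well. Our main result, proved in Section 4.3, says that no bound that is independent of the encoding improves on Theorem 1 for any class.

**Theorem 2.** *Let $\mathcal H$ be any learnable class, with $\beta=\beta(\mathcal H)$ and $\kappa=\kappa(\mathcal H)$.*

1. *For some encoding $\pi$, the class $\mathcal H^\pi$ is computably learnable and $\mathrm{cLdim}(\mathcal H^\pi)=\omega_1^{CK}\cdot\beta+\kappa$.*
2. *For some encoding $\pi$, a total computable learner learns $\mathcal H^\pi$, and $\mathrm{cLdim}(\mathcal H^\pi)=\mathrm{tLdim}(\mathcal H^\pi)=\omega\cdot\beta+\kappa$.*

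Thus, in the worst case, singletons and thresholds on $\mathbb N$ are equally hard for programs. In Section 4.4 we express the result in terms of the Littlestone dimension.

**Corollary 3.** *Let $\alpha$ be a countable ordinal. Among classes with $\mathrm{Ldim}=\alpha$, the largest value of $\mathrm{cLdim}$ is $\omega_1^{CK}\cdot\alpha$, and the largest value of $\mathrm{tLdim}$ is $\omega\cdot\alpha$.*

**Example 3.** Apply Theorem 2(1) to singletons. We obtain a family of pairwise disjoint sets, which an abstract learner learns with one mistake. Some program learns it too, but no program has a mistake bound that is a computable ordinal. By Theorem 1(2), no total program learns it. This strengthens the separation between partial and total learners found by Kalociński and Steifer (2025).

### 2.3 $RER$ classes

A class is $RER$ if it consists of the functions computed by a computably enumerable (c.e.) set of total programs. The dimension of a computably learnable $RER$ class is a computable ordinal. The next theorem, proved in Section 4.5, gives the full range of possible values.

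**Theorem 4.** *Let $\alpha$ be a computable ordinal, and let $\mathcal H$ range over the computably learnable $RER$ classes with $\mathrm{Ldim}(\mathcal H)=\alpha$.*

1. *The values of $\mathrm{tLdim}(\mathcal H)$ are exactly the ordinals $\gamma$ with $\alpha\le\gamma\le\omega\cdot\alpha$.*
2. *If $\alpha=\omega+\delta$, the values of $\mathrm{cLdim}(\mathcal H)$ are exactly the ordinals $\gamma$ with $\alpha\le\gamma\le\omega+\omega\cdot\delta$.*

Kalociński and Steifer proved that every computably learnable $RER$ class has a total computable learner. Theorem 4 shows that totality can still be costly. For instance, there is an $RER$ class with $\mathrm{Ldim}=\mathrm{cLdim}=\omega$ and $\mathrm{tLdim}=\omega^2$. The theorem also identifies the infinite dimensions at which computability costs nothing.

**Corollary 5.** *Let $\alpha$ be an infinite computable ordinal. The following are equivalent:*

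1. *Every computably learnable $RER$ class of dimension $\alpha$ has a computable learner with mistake bound $\alpha$.*
2. *Either $\alpha=\omega$, or $\alpha=\omega^\omega\cdot\xi$ for some $\xi$.*

## 3 Discussion

The two factors in Theorem 1 have the same origin. Each is the cost of ruling out finitely many hypotheses, which is what it takes to lower the Cantor–Bendixson rank. When a total computable learner exists, each hypothesis can be ruled out within a bounded number of mistakes. Otherwise, we only know that the mistakes made on it form a computable well-founded tree. Theorem 2 shows that nothing better holds in general.

Our counters measure the behavior of a learner and need not be computable. In the model of Freivalds and Smith (1993), the learner must also announce a notation for the current value. Our lower bounds apply to such learners, while our upper bounds make no claim about them.

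Two questions remain open. Which values below the maximum are attained by the encodings of a fixed class? Is there a class-by-class formula, as in Theorem 2, when the encoded class has to be $RER$?

## 4 Proofs

Let $\varphi_e$ be the learner computed by program $e$, where an output other than $0$ or $1$ counts as divergence. A *tree* is a nonempty prefix-closed subset of $\mathbb N^{<\omega}$. A well-founded relation $\prec$ has the rank function $\rho(a)=\sup\{\rho(b)+1:b\prec a\}$. The rank of a well-founded tree is the rank of its root under the child relation. We use three known facts.

**Fact A** (Kalociński and Steifer, 2025, Sections 2.2 and 4.1).

1. Every $\mathcal H$-realizable sequence is consistent with a member of $\overline{\mathcal H}$.
2. If $L$ learns $\mathcal H$, then every member of $\overline{\mathcal H}$ equals $L(S,\cdot)$ for some realizable $S$. Hence $\overline{\mathcal H}$ is countable, and its members are computable if $L$ is.
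3. A total computable learner learns $\mathcal H$ if and only if $\overline{\mathcal H}$ is contained in an $RER$ class. This condition holds for every computably learnable $RER$ class.

**Fact B** (Assos et al., 2023; Kozachinskiy and Steifer, 2024). There is an algorithm that accesses a class $\mathcal G$ only through an oracle returning a member of $\mathcal G_S$ for realizable $S$. It makes a prediction on every realizable sample. If $\mathcal G$ has finite dimension $d$, it makes $2^{O(d)}$ mistakes. The algorithm does not need to know $d$.

**Fact C** (see Sacks, 1990, Part A). The ranks in a c.e. well-founded relation are computable ordinals. The ranks of well-founded primitive recursive trees have supremum $\omega_1^{CK}$.

The last statement is often given for computable trees. A computable well-founded tree is contained in a primitive recursive well-founded one: keep $\sigma$ unless one of its prefixes is rejected within $|\sigma|$ steps.

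### 4.1 Helpful lemmas

The following lemmas are routine, and their proofs are in Appendix A. Given $L$ and $\mathcal H$, write $S'\prec S$ if $S'$ is a realizable extension of $S$ and $L$ errs in at least one of the additional rounds.

**Lemma 1.** *Suppose that $L$ learns $\mathcal H$. Then $\prec$ is well-founded, and its rank function $\mathrm{rk}^{\mathcal H}_L$ is the pointwise least counter. Moreover, the following hold for every realizable $S$ and every class $\mathcal G\subseteq\overline{\mathcal H}$.*

- *(a) If $L$ makes boundedly many mistakes on the realizable extensions of $S$, then $\mathrm{rk}^{\mathcal H}_L(S)$ is finite.*
- *(b) $L$ learns $\mathcal G$, and $\mathrm{rk}^{\mathcal G}_L\le\mathrm{rk}^{\mathcal H}_L$ on $\mathcal G$-realizable samples.*
- *(c) $\mathrm{rk}^{\mathcal H}_L(S)\ge\mathrm{Ldim}(\mathcal H_S)$.*
- *(d) If $\mathrm{rk}^{\mathcal H}_L\ge\lambda$ on all $\mathcal G$-realizable samples, then $\mathrm{rk}^{\mathcal H}_L(\emptyset)\ge\lambda+\mathrm{Ldim}(\mathcal G)$.*

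The next lemma is a form of prediction by enumeration (Bārzdiņš and Freivalds, 1972).

**Lemma 2.** *Let $E_0,E_1,\dots$ be learners defined on all $\mathcal H$-realizable samples. There is a learner $L$, also defined on these samples, with the following property. If $E_j$ makes at most $m$ mistakes on a realizable sample, then $L$ makes at most $(j+m+1)^2$ mistakes on it. If the $E_j$ are uniformly computable, then $L$ is computable. If they are total, then so is $L$.*

The last lemma is a version of a familiar comparison between ranks in model theory, where the Littlestone dimension appears as Shelah's 2-rank (see Chase and Freitag, 2019).

**Lemma 3.** *For every learnable class, $\beta+\kappa\le\mathrm{Ldim}$. Consequently, $\theta\cdot\beta+\kappa\le\theta\cdot\mathrm{Ldim}$ for every ordinal $\theta\geq1$.*

### 4.2 Proof of Theorem 1

Let $\mathcal K$ be the core of $\mathcal H$. Given a learner $L$, define $L^*$ as follows. If $S$ is $\mathcal K$-realizable, then $L^*(S,x)$ is a label $y$ for which $\mathcal K_{S^\frown(x,y)}$ is nonempty and has the largest dimension, with ties resolved in favor of $0$. Otherwise, $L^*(S,x)=L(S,x)$.

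The first clause is the standard optimal algorithm of Littlestone (1988), so $S\mapsto\mathrm{Ldim}(\mathcal K_S)$ is a counter for $L^*$ on $\mathcal K$. The dimensions of the subclasses of $\mathcal K$ form a finite table. Hence $L^*$ is computable whenever $L$ and the members of $\mathcal K$ are, and it is total whenever $L$ is.

**Lemma 4 (Descent Lemma).** *Suppose that $L$ learns $\mathcal H$ and has mistake bound less than $\theta$ on every finite class $\mathcal F\subseteq\overline{\mathcal H}$. Then $L^*$ has mistake bound at most $\theta\cdot\beta(\mathcal H)+\kappa(\mathcal H)$ on $\mathcal H$.*

*Proof.* Write $\beta=\beta(\mathcal H)$ and let $S$ be realizable. Since $[S]$ is clopen, taking derived sets commutes with intersecting with $[S]$. So there is a largest ordinal $b(S)$ for which
$$\mathcal F(S)=\overline{\mathcal H}^{(b(S))}\cap[S]$$
is nonempty, and $\mathcal F(S)$ is finite. Put
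$$c(S)=\begin{cases}\theta\cdot\beta+\mathrm{Ldim}(\mathcal K_S)&\text{if } b(S)=\beta,\\[2pt] \theta\cdot b(S)+\mathrm{rk}_L^{\mathcal F(S)}(S)&\text{if } b(S)<\beta.\end{cases}$$
We check that $c$ is a counter for $L^*$. Let $S'=S^\frown(x,y)$ be realizable. Then $b(S')\le b(S)$, and there are three cases.

If $b(S')<b(S)$, the assumption on $L$ gives
$$c(S')<\theta\cdot b(S')+\theta\le\theta\cdot b(S)\le c(S).$$

If $b(S')=b(S)=\beta$, both samples are $\mathcal K$-realizable, and we use the counter for $L^*$ on $\mathcal K$.

If $b(S')=b(S)<\beta$, then $L^*(S,x)=L(S,x)$ and $\mathcal F(S')\subseteq\mathcal F(S)$. By Lemma 1(b),
$$\mathrm{rk}_L^{\mathcal F(S')}(S')\le\mathrm{rk}_L^{\mathcal F(S)}(S')\le\mathrm{rk}_L^{\mathcal F(S)}(S),$$
and the second inequality is strict after a mistake.

Finally, $c(\emptyset)=\theta\cdot\beta+\kappa(\mathcal H)$. ∎

*Proof of Theorem 1.* By Fact A(2), all members of $\overline{\mathcal H}$ are computable.

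For (1), let $L$ be any computable learner that learns $\mathcal H$, and let $\mathcal F\subseteq\overline{\mathcal H}$ be finite. The $\mathcal F$-realizable samples form a decidable set on which $L$ always halts. So the relation $\prec$ for $L$ and $\mathcal F$ is computable and well-founded. By Fact C, the mistake bound of $L$ on $\mathcal F$ is less than $\omega_1^{CK}$. Apply Lemma 4 with $\theta=\omega_1^{CK}$.

For (2), Fact A(3) gives a uniformly computable list of hypotheses $z_0,z_1,\dots$ that includes all of $\overline{\mathcal H}$. Apply Lemma 2 to $E_j(S,x)=z_j(x)$. The resulting total computable learner makes at most $(j+1)^2$ mistakes on samples consistent with $z_j$. It therefore learns $\mathcal H$, by Fact A(1), and has a finite mistake bound on every finite $\mathcal F\subseteq\overline{\mathcal H}$. Apply Lemma 4 with $\theta=\omega$. ∎

### 4.3 Proof of Theorem 2

We prove both parts with one construction. Let $\theta=\omega_1^{CK}$ for part (1) and $\theta=\omega$ for part (2). Fix a uniformly decidable list $T_0,T_1,\dots$ of all primitive recursive trees. Call $T_i$ *eligible* if it is well-founded (in part 1) or finite (in part 2). In both cases, the ranks of the eligible trees have supremum $\theta$.

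The idea is to attach codes to the nodes of an eligible tree and to label them so that a given program errs along every branch. If the program diverges somewhere, we keep only the branch leading to the divergence. In that case, the labels are constant outside one branch. So a sample that is sufficiently far from constant proves that the diagonalization converges everywhere, and our own learner can then safely run it.

**Blocks and codes.** A *block* is a tuple $B=(w,e,S,i)$, where $w$ is a binary string, $S$ is a sample and $e,i\in\mathbb N$. Its *level* is $|w|$. Its *codes* are the pairs $(B,\sigma)$ with $\sigma\in T_i$. The set of all codes is infinite and decidable, and we identify it with $\mathbb N$ through a computable bijection.

For each block, we define a partial labeling $a_B$ of $T_i$ and samples $S_{B,\sigma}$ by recursion. At the root, $a_B(\emptyset)=0$ and $S_{B,\emptyset}=S$. If $\tau$ is a child of $\sigma$, then
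$$a_B(\tau)=1-\varphi_e\big(S_{B,\sigma},(B,\tau)\big),\qquad S_{B,\tau}={S_{B,\sigma}}^\frown\big((B,\tau),a_B(\tau)\big).$$
The function $a_B$ is partial computable, uniformly in $B$.

We also define, noneffectively, a total labeling $A_B$ of $T_i$. If $a_B$ is total, let $A_B=a_B$. Otherwise, fix a minimal node $\tau_B$ at which $a_B$ is undefined. Let $A_B$ agree with $a_B$ on the proper prefixes of $\tau_B$ and be $0$ elsewhere. Note that
$$\text{if $A_B$ equals $1$ at two incomparable nodes, then $a_B$ is total and $A_B=a_B$.}\tag{1}$$

**Construction of $\pi$.** List $\overline{\mathcal H}$ as $g_0,g_1,\dots$, with repetitions allowed. Define nonempty sets $X_w\subseteq\mathbb N$, starting from $X_\emptyset=\mathbb N$. For a bit $y$, let $X_{wy}=\{x\in X_w:g_{|w|}(x)=y\}$ if this set is nonempty, and let $X_{wy}=X_w$ otherwise. Then:

- $X_{wy}\subseteq X_w$;
- for each $n$, the sets $X_w$ with $|w|=n$ cover $\mathbb N$;
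- $g_k$ is constant on $X_w$ whenever $|w|>k$.

Choose a default point $d_w\in X_w$, taking $d_w=|w|$ whenever $|w|\in X_w$.

A *requirement* is a tuple $(e,S,i,\xi)$ with $T_i$ eligible and $\xi<\beta$. There are countably many requirements, and we list them so that each occurs infinitely often. (If $\beta=0$ there are none, and all codes get their default values below.)

At stage $n$, we define $\pi$ on the blocks of level $n$. Let $(e,S,i,\xi)$ be the $n$-th requirement on the list. It *acts* if $S$ mentions only codes of level less than $n$ and the clopen set
$$U=\{g: g(\pi(x))=y\text{ for all }(x,y)\text{ in }S\}$$
meets $\overline{\mathcal H}^{(\xi+1)}$.

If it acts, then $U\cap\overline{\mathcal H}^{(\xi)}$ is infinite. Only finitely many functions are constant on all the sets $X_w$ with $|w|=n$. So we can choose $g\in U\cap\overline{\mathcal H}^{(\xi)}$, a string $w$ of length $n$, and points $u_0,u_1\in X_w$ with $g(u_0)=0$ and $g(u_1)=1$. We call $B=(w,e,S,i)$ a *special block* with *witness* $g$, and we set
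$$\pi(B,\sigma)=u_{A_B(\sigma)}.$$
On every other block $(w',\dots)$ of level $n$, we let $\pi$ be constantly $d_{w'}$. This ends the construction.

At most one block of each level is special, and $n=d_w$ for some $w$ of length $n$. Hence $\pi$ is surjective. Every $f\in\overline{\mathcal H^\pi}$ has the form $g_k\circ\pi$ and has the following two properties.

- **(P1)** On a special block $B$, the function $f$ is one of $0$, $1$, $A_B$ and $1-A_B$. On any other block it is constant.
- **(P2)** Let $m=k+1$. Outside the finitely many special blocks of level less than $m$, the value of $f$ on a block $(w,\dots)$ depends only on $w{\upharpoonright}m$. Here $w{\upharpoonright}m=w$ if $|w|<m$.

Property (P1) holds because $\pi$ takes at most the two values $u_0,u_1$ on a special block and one value on any other. For (P2), a block of level at least $m$ is mapped into $X_{w\upharpoonright m}$, where $g_k$ is constant. A non-special block of smaller level is mapped to $d_w$.

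**Lemma 5.** *The class $\mathcal H^\pi$ is computably learnable. If $\theta=\omega$, a total computable learner learns it.*

*Proof.* A *description* consists of the following finite data:

- a number $m$ and a table assigning a bit to each binary string of length at most $m$;
- finitely many blocks, each marked with one of the symbols $0$, $1$, $a$ and $1-a$;
- finitely many codes, called *exceptions*, each with a label.

A description defines a partial computable function. On an exception, it returns the listed label. On any other code $(B,\sigma)$ of a marked block, it returns $0$, $1$, $a_B(\sigma)$ or $1-a_B(\sigma)$, according to the mark. On the remaining codes, it returns the table entry at $w{\upharpoonright}m$. Fix a computable list of all descriptions.

If $\theta=\omega$, special blocks are finite. By (P2), each member of $\overline{\mathcal H^\pi}$ then has a description without marked blocks. Such descriptions define an $RER$ class, and Fact A(3) applies.

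Now let $\theta=\omega_1^{CK}$. A sample *certifies* a block if, within that block, it labels two incomparable nodes with $0$ and two incomparable nodes with $1$. Suppose that a realizable sample certifies $B$, and let $f\in\overline{\mathcal H^\pi}$ be consistent with it. By (P1), $f$ equals $A_B$ or $1-A_B$ on $B$. In either case, $A_B$ equals $1$ at two incomparable nodes. By (1), $a_B$ is total and $A_B=a_B$.

A description is *available* at a sample if the sample certifies every block marked with $a$ or $1-a$. Availability is decidable and persists as the sample grows. At a realizable sample, every available description defines a total function.

Our learner predicts according to the first available description that is consistent with the sample. On a realizable sample this search halts, because the whole sample can be listed as exceptions.

Consider an infinite realizable sequence. By Fact A(1), it is consistent with some $f\in\overline{\mathcal H^\pi}$. We construct a description that is eventually available and is consistent with the whole sequence. Take $m$ and the table from (P2), and treat each special block $B$ of level less than $m$ as follows.

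- If $B$ is eventually certified, then $f$ equals $a_B$ or $1-a_B$ on $B$. Mark $B$ accordingly.
- If $B$ is never certified, then for some label $y$, the nodes of $B$ presented with label $y$ are pairwise comparable. The tree of $B$ is well-founded, so there are finitely many such nodes. List them as exceptions and mark $B$ with the constant $1-y$.

Once this description is available, the learner uses only it and descriptions preceding it. Each mistake makes one of the preceding descriptions inconsistent forever. Hence there are finitely many mistakes. ∎

**Lemma 6.** *Every computable learner that learns $\mathcal H^\pi$ has mistake bound at least $\theta\cdot\beta+\kappa$.*

*Proof.* Suppose that $\varphi_e$ learns $\mathcal H^\pi$, and let $\mathrm{rk}$ be its least counter. We prove by induction on $\xi\le\beta$ that
$$\mathrm{rk}(S)\ge\theta\cdot\xi\quad\text{whenever $S$ is consistent with $g\circ\pi$ for some } g\in\overline{\mathcal H}^{(\xi)}.\tag{2}$$
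The case $\xi=0$ is trivial. The limit case follows by taking suprema.

Suppose that (2) holds for $\xi<\beta$, and that $S$ satisfies its hypothesis for $\xi+1$. Let $T_i$ be eligible. The requirement $(e,S,i,\xi)$ acts at some stage, producing a special block $B$ with a witness $g\in\overline{\mathcal H}^{(\xi)}$. The function $g\circ\pi$ is consistent with $S$ and equals $A_B$ on $B$.

We claim that $a_B$ is total. Otherwise, let $\sigma$ be the parent of $\tau_B$. The sample $S_{B,\sigma}$ is consistent with $g\circ\pi$, so it is realizable. But $\varphi_e(S_{B,\sigma},(B,\tau_B))$ is undefined, which contradicts the assumption that $\varphi_e$ learns $\mathcal H^\pi$.

Thus all the samples $S_{B,\sigma}$ are defined and consistent with $g\circ\pi$. By (2) for $\xi$, each has rank at least $\theta\cdot\xi$. Moreover, $\varphi_e$ errs on every step from a node to a child. Let $\rho$ be the rank function of $T_i$. Induction on $\rho(\sigma)$ gives
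$$\mathrm{rk}(S_{B,\sigma})\ge\theta\cdot\xi+\rho(\sigma).$$
At the root, $S_{B,\emptyset}=S$. Taking the supremum over eligible trees, we obtain $\mathrm{rk}(S)\ge\theta\cdot\xi+\theta=\theta\cdot(\xi+1)$. This proves (2).

By (2) for $\xi=\beta$, we have $\mathrm{rk}\ge\theta\cdot\beta$ on all samples realizable by the core of $\mathcal H^\pi$. Lemma 1(d) completes the proof. ∎

By Lemma 5, Theorem 1 applies to $\mathcal H^\pi$. Its upper bounds match the lower bound of Lemma 6, which proves Theorem 2. ∎

### 4.4 Proof of Corollary 3

The upper bounds follow from Theorem 1 and Lemma 3. By Theorem 2, it remains to find a class with $\mathrm{Ldim}=\beta=\alpha$ and $\kappa=0$. For $\alpha=0$, take a single hypothesis.

For $\alpha>0$, take as the domain the countably infinite set of sequences $u=((\xi_1,n_1),\dots,(\xi_k,n_k))$ with $k\ge0$, $\alpha>\xi_1>\dots>\xi_k$ and $n_j\in\mathbb N$. Put $o(u)=\xi_k$, and $o(\emptyset)=\alpha$. Let $h_u$ be the set of prefixes of $u$, and let $\mathcal H$ consist of all the $h_u$.

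Consider the learner that predicts according to $h_u$, where $u$ is the longest sequence seen with label $1$, or the empty sequence if there is none. It errs only on proper extensions of $u$ labeled $1$. So $o(u)$ is a counter, and $\mathrm{Ldim}(\mathcal H)\le\alpha$.

For each $\zeta<o(u)$, the hypotheses $h_{u^\frown(\zeta,n)}$ differ from $h_u$ and converge to it as $n\to\infty$. By induction, $h_u\in\overline{\mathcal H}^{(o(u))}$, so $\beta(\mathcal H)\ge\alpha$. Lemma 3 now gives $\mathrm{Ldim}=\beta=\alpha$ and $\kappa=0$. ∎

### 4.5 Proof of Theorem 4

**Upper bounds.** Let $\mathcal H$ be a computably learnable $RER$ class of dimension $\alpha$. The relation $\prec$ of a computable learner is then c.e., so $\alpha$ is indeed computable by Fact C. By Fact A(3) and Corollary 3,
$$\alpha\le\mathrm{cLdim}(\mathcal H)\le\mathrm{tLdim}(\mathcal H)\le\omega\cdot\alpha.$$

Suppose that $\alpha=\omega+\delta$. Let $\mathcal C$ be the set of all $g\in\overline{\mathcal H}$ such that $\mathcal H_S$ has infinite dimension for every $S$ consistent with $g$. This set is closed. We claim that
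$$\text{if $S$ is $\mathcal H$-realizable and $\mathcal C\cap[S]=\emptyset$, then $\mathcal H_S$ has finite dimension.}\tag{3}$$
Indeed, by compactness of $\overline{\mathcal H}\cap[S]$, the class $\mathcal H_S$ is covered by finitely many classes of finite dimension. Extend their optimal learners to total ones and combine them by Lemma 2. The result has a finite mistake bound on $\mathcal H_S$.

Applied to the empty sample, (3) shows that $\mathcal C\neq\emptyset$. Parts (c) and (d) of Lemma 1, applied to an optimal learner for $\mathcal H$, give $\alpha\ge\omega+\mathrm{Ldim}(\mathcal C)$. Hence $\mathrm{Ldim}(\mathcal C)\le\delta$.

Let $z_0,z_1,\dots$ be a uniformly computable list of hypotheses that includes $\overline{\mathcal H}$. Let $E_{2j}$ predict according to $z_j$. Let $E_{2t+1}$ predict $0$ in the first $t$ rounds and then run the algorithm of Fact B for $\mathcal H_S$, where $S$ is the sample from those rounds. Its oracle is implemented by searching through $\mathcal H$. Combine these learners into a computable learner $L$ by Lemma 2.

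Because of the learners $E_{2j}$, the learner $L$ learns $\mathcal H$ and has a finite mistake bound on every finite subclass of $\overline{\mathcal H}$. Because of $E_{2|S|+1}$ and Lemma 1(a), $\mathrm{rk}^{\mathcal H}_L(S)$ is finite for every $S$ as in (3).

Form the computable learner $L^*$ using the core of $\mathcal C$. By Lemmas 3 and 4, its mistake bound on $\mathcal C$ is at most $\omega\cdot\delta$. It agrees with $L$ on samples that are not $\mathcal C$-realizable. Therefore
$$c(S)=\begin{cases}\omega+\mathrm{rk}_{L^*}^{\mathcal C}(S)&\text{if $S$ is $\mathcal C$-realizable},\\[2pt] \mathrm{rk}_L^{\mathcal H}(S)&\text{otherwise}\end{cases}$$
is a counter for $L^*$ on $\mathcal H$. This gives $\mathrm{cLdim}(\mathcal H)\le\omega+\omega\cdot\delta$.

**Construction.** The case $\alpha=0$ is trivial. Fix a computable $\alpha>0$ and an ordinal $\gamma$ with $\alpha\le\gamma\le\omega\cdot\alpha$. In part (2), assume also that $\gamma\le\omega+\omega\cdot\delta=\omega\cdot(1+\delta)$. Using a computable well-ordering of type $\alpha$, represent each ordinal $\omega\cdot\eta+n<\omega\cdot\alpha$ by the pair $(\eta,n)$.

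The domain is a decidable disjoint union of two forests, identified computably with $\mathbb N$. Every point has a *height* less than $\gamma$, and heights strictly decrease from parents to children. A *path* is the sequence of points from a root to some point.

The points of the first forest are the nonempty decreasing sequences of ordinals below $\alpha$, ordered by extension. The height of a point is its last entry. Let $\mathcal D$ be the class of all subsets of paths in this forest.

For the second forest, a *segment* is a sequence
$$P=(e,(\eta_1,n_1),\dots,(\eta_k,n_k)),\qquad k\ge1,\quad \omega\cdot\eta_1+n_1<\gamma,\quad \eta_1>\dots>\eta_k.$$
Write $\eta(P)=\eta_k$, and let $P^-$ be $P$ without its last pair. The segment $P$ carries the points $(P,n_k),\dots,(P,0)$, each the parent of the next. The height of $(P,j)$ is $\omega\cdot\eta_k+j$. The first point of $P$ is a root if $k=1$, and a child of $(P^-,0)$ otherwise.

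In both forests,
$$\text{the height of $x$ is the supremum of $\mathrm{height}(x')+1$ over the children $x'$ of $x$.}\tag{4}$$

Present the path ending at $(P,0)$ to $\varphi_e$, always revealing the label opposite to its prediction. If all these computations halt, call $P$ *complete*, and let $h_P$ be the set of points that received label $1$. We also regard $(e)$ as complete, with $h_{(e)}=\emptyset$. Define
$$\mathcal A=\{h_P: P\text{ is complete}\},$$
$$\mathcal A^+=\{h_{P^-}\cup F: P^-\text{ is complete and $F$ is a set of points of }P\}.$$
We use $\mathcal H=\mathcal A\cup\mathcal D$ for part (1) and $\mathcal H=\mathcal A^+\cup\mathcal D$ for part (2). Completeness is c.e., so both classes are $RER$. Each of their hypotheses is a subset of a path. Hence the *positive points* of a realizable sample, those labeled $1$, lie on one path.

**A total computable learner with mistake bound at most $\gamma$.** Let $M$ predict $1$ exactly on the points already seen with label $1$. It errs only on new positive points. Its counter starts at $\gamma$. After the first mistake, the counter is $\mathrm{height}(x)+r$, where $x$ is the lowest positive point and $r$ is the number of ancestors of $x$ not yet seen with label $1$.

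The first such value is at most the height of a root, so it is less than $\gamma$. A new positive ancestor of $x$ decreases $r$. A new positive descendant $x'$, with $j$ points strictly between $x$ and $x'$, gives the value
$$\mathrm{height}(x')+j+r<\mathrm{height}(x)+r.$$
So this is a counter. If the positive points lie in the first forest, its values after the first mistake are less than $\alpha$.

**No smaller mistake bound is possible.** Suppose that $\varphi_e$ learns $\mathcal H$ and, in part (1), that it is total. Then every segment starting with $e$ is complete. In part (1), this follows from totality. In part (2), it follows by induction on $k$: once $P^-$ is complete, every way of continuing with labels on points of $P$ is realizable, so $\varphi_e$ must halt.

Thus $\varphi_e$ errs in every round along every path through these segments, and the resulting samples are realizable. By (4) and induction, the sample ending at a point $x$ has rank at least $\mathrm{height}(x)$. Every ordinal below $\gamma$ is the height of a root whose segment starts with $e$. So the mistake bound of $\varphi_e$ is at least $\gamma$. Together with $M$, this gives $\mathrm{tLdim}(\mathcal H)=\gamma$ in part (1) and $\mathrm{cLdim}(\mathcal H)=\gamma$ in part (2).

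**The dimension is $\alpha$.** Every labeling of a path in the first forest is realizable. So the preceding argument applies there to an arbitrary learner and gives $\mathrm{Ldim}(\mathcal H)\ge\alpha$.

For the reverse inequality, we describe a learner that need not be computable. Until the first positive point, it predicts $0$ and its counter is $\alpha$. If that point lies in the first forest, it continues as $M$. Otherwise, let $P$ be the segment of the lowest positive point seen so far. During the play, $P$ can only be replaced by a proper extension, which decreases $\eta(P)$.

In part (1), every consistent hypothesis is $h_Q$ for some complete $Q$ extending $P$. The learner predicts according to $h_P$. A mistake reveals a positive point in a segment properly extending $P$. So $\eta(P)<\alpha$ serves as the counter.

In part (2), if only finitely many hypotheses are consistent with the sample, the learner follows one of them and uses their number as the counter. Otherwise, some consistent hypothesis has the form $h_{Q^-}\cup F$ with $Q$ properly extending $P$. Then $P$ is complete and $\eta(P)>0$. That hypothesis is obtained from $h_P$ by adding points of longer segments, and the sample has no positive points there. So $h_P$ is consistent too, and the learner predicts according to it.

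In this case, $\omega\cdot\eta(P)<\gamma\le\omega\cdot(1+\delta)$, so we can write $\eta(P)=1+\eta'$ with $\eta'<\delta$. We take $\omega+\eta'<\alpha$ as the counter. After a mistake, $h_P$ is inconsistent. Hence either finitely many hypotheses remain or $P$ has been extended, and in both cases the counter decreases.

Thus $\mathrm{Ldim}(\mathcal H)=\alpha$ in both parts. ∎

### 4.6 Proof of Corollary 5

Write $\alpha=\omega+\delta$. By Theorem 4(2), the first condition holds if and only if $\omega+\omega\cdot\delta=\omega+\delta$. This is true for $\delta=0$. It fails for finite $\delta>0$, where the left side is at least $\omega\cdot2$. It also fails for $\omega\le\delta<\omega^2$, where the left side is at least $\omega^2$.

For $\delta\ge\omega^2$, we have $\alpha=\delta$, and the equation becomes $\omega\cdot\alpha=\alpha$. Multiplying by $\omega$ on the left replaces each exponent $\varepsilon$ in the Cantor normal form of $\alpha$ by $1+\varepsilon$. So the equation holds exactly when all the exponents are infinite, that is, when $\alpha=\omega^\omega\cdot\xi$ for some $\xi$. ∎

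## Appendix A. Proofs of helpful lemmas

*Proof of Lemma 1.* An infinite $\prec$-descending chain would give a realizable sequence with infinitely many mistakes, so $\prec$ is well-founded. Let $S'=S^\frown(x,y)$ be realizable. Then $S''\prec S'$ implies $S''\prec S$, so the rank of $S'$ is at most that of $S$. It is strictly smaller after a mistake, since then $S'\prec S$. Hence the rank function is a counter. Every counter strictly decreases along $\prec$, so by induction it dominates the rank function.

For (a), a bound on the mistakes bounds the length of $\prec$-descending chains from $S$.

For (b), every $\mathcal G$-realizable sample is $\mathcal H$-realizable, so $\mathrm{rk}^{\mathcal H}_L$ restricts to a counter on $\mathcal G$.

For (c), the learner $(R,x)\mapsto L(S^\frown R,x)$ has the counter $R\mapsto\mathrm{rk}^{\mathcal H}_L(S^\frown R)$ on $\mathcal H_S$.

For (d), write $\mathrm{rk}^{\mathcal H}_L(R)=\lambda+c(R)$ for each $\mathcal G$-realizable $R$. Ordinal addition is strictly increasing in its right argument, so $c$ is a counter for $L$ on $\mathcal G$. Therefore $c(\emptyset)\ge\mathrm{Ldim}(\mathcal G)$. ∎

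*Proof of Lemma 2.* Let $m_i$ be the number of mistakes of $E_i$ on the current sample $S$. The learner $L$ follows $E_i$ for the least $i$ that minimizes $i+m_i$. Since $m_0\le|S|$, only the indices $i\le|S|$ need to be examined. This gives the claims about definedness, computability and totality.

Suppose that $E_j$ makes at most $m$ mistakes on the whole sample. Whenever $L$ errs while following $E_i$, we have $i+m_i\le j+m$, and $m_i$ then increases. So different mistakes of $L$ correspond to different pairs $(i,m_i)$ in $\{0,\dots,j+m\}^2$. ∎

*Proof of Lemma 3.* Let $L$ learn $\mathcal H$. We show by induction on $\xi$ that $\mathrm{rk}^{\mathcal H}_L(S)\ge\xi$ whenever $[S]$ meets $\overline{\mathcal H}^{(\xi)}$. The zero and limit cases are immediate.

If $[S]$ meets $\overline{\mathcal H}^{(\xi+1)}$, it contains two members of $\overline{\mathcal H}^{(\xi)}$ that differ at some point $x$. One of them is consistent with $S'=S^\frown(x,1-L(S,x))$. Hence $\mathrm{rk}^{\mathcal H}_L(S)>\mathrm{rk}^{\mathcal H}_L(S')\ge\xi$.

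Applying Lemma 1(d) to the core, with $\lambda=\beta$, gives $\mathrm{Ldim}(\mathcal H)\ge\beta+\kappa$. Finally, $\theta\cdot\beta+\kappa\le\theta\cdot(\beta+\kappa)\le\theta\cdot\mathrm{Ldim}(\mathcal H)$. ∎
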